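# Optimal transport mapping via convex networks: a conditional barrier for every architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal transport map for the quadratic cost is the gradient of a convex function, and many solvers build this convexity into their networks. We ask whether some architecture can do so with polynomial overhead. Assuming that sparse noisy parities are pseudorandom against polynomial-size circuits, the answer is no. For every fixed $\varepsilon>0$ we construct targets on $\mathbb R^d$, with $d\to\infty$, whose transport cost from the standard Gaussian is $\Omega(d)$ and whose optimal map is an $\varepsilon$-Lipschitz perturbation of the identity. The gradient of an unconstrained network of linear size approximates this map with at most $\varepsilon$ times the error of the identity. Yet every monotone map computed by polynomial-size circuits has at least $1-\varepsilon$ times that error. On these targets, the gradient of an efficiently computable convex function closes at most an $\varepsilon$ fraction of the Wasserstein distance, and an efficiently computable convex dual potential certifies at most an $\varepsilon$ fraction of the transport cost. The proof constructs two nearby random inputs that each look Gaussian, but on which any efficient approximation of the optimal map violates monotonicity.

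## 1 Introduction

Learning a map that carries a distribution $Q$ to a distribution $P$ is a basic task in generative modeling. Optimal transport selects a canonical map, which by Brenier's theorem is the gradient of a convex function. Makkuva, Taghvaei, Lee and Oh (2020) turned this into a practical method by solving a minimax problem over input convex neural networks (ICNNs; Amos et al., 2017). They raised the question of whether this class is rich enough, and appealed to a universal approximation theorem (Chen et al., 2019).

Universality does not give networks of polynomial size, and there is evidence that convexity has a cost. Unconstrained potentials often do as well as ICNNs, or better, in experiments (Korotin et al., 2021; Amos, 2023). Piecewise linear ICNNs need exponential size for some polynomial-time convex functions (Hertrich and Loho, 2024). A natural response is to design a better convex architecture, for example with conic layers (Liu et al., 2026). This leads to the following question.

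> Suppose a small unconstrained network approximates the optimal map on the data. Is there a small convex model, of any kind, that also approximates it?

We show that there need not be, assuming the hardness of sparse noisy parity (Assumption 2.2). The counterexample lies in a very favorable setting. The source is the standard Gaussian, the optimal map has condition number arbitrarily close to one, and only constant relative accuracy is required. Nevertheless, every efficient convex model is essentially no better than the identity, whether it is used to estimate the map, to generate samples, or to estimate the distance (Theorem 3.1).

The lower bound allows arbitrary Boolean circuits, unlimited training time and complete knowledge of $P$. It does not require a certificate of convexity. It therefore cannot be avoided by new activations, deeper networks or polynomial-time optimization layers.

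The reason is that monotonicity constrains a map on all pairs of inputs, while an efficient circuit cannot recognize which inputs are typical. We construct a network $H$ that is stable on a set of Gaussian measure $1-o(1)$. This stability yields a regular optimal map (Theorem 3.4). We then construct two nearby pseudorandom inputs on which the values of $H$ look independent (Theorem 3.5). An efficient model that fits the data must also fit these two inputs, and then it cannot be monotone.

**Notation.** Throughout, $Q=\mathcal N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(Q)$ norm, and $T_\#Q$ for a push-forward. The standard normal density and distribution function are $\gamma$ and $\Phi$. We identify $\mathbb C$ with $\mathbb R^2$, and all inner products are real. We set $[n]=\{1,\dots,n\}$ and $\operatorname{clip}_A(t)=\max(-A,\min(t,A))$. A map $M$ is *monotone* if $\langle M(u)-M(u'),u-u'\rangle\ge0$ for all $u,u'$.

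## 2 Background on optimal transport and efficient computation

Let $P$ have finite second moment. As in Makkuva et al. (2020), define
$$W_2^2(P,Q)=\inf\tfrac12\mathbb E|X-Y|^2,$$
where the infimum is over couplings of $P$ and $Q$. By Brenier's theorem (Villani, 2003, Theorem 2.12), there is a unique gradient of a convex function, $T=\nabla g_0$, with $T_\#Q=P$. It satisfies $W_2^2(P,Q)=\frac12\|T-\mathrm{Id}\|^2$.

For a convex function $f$ with conjugate $f^*$, the *dual value* is
$$\mathcal D(f)=\mathbb E_P\big[\tfrac12|X|^2-f(X)\big]+\mathbb E_Q\big[\tfrac12|Y|^2-f^*(Y)\big].\tag{1}$$
Its supremum over $f$ is $W_2^2(P,Q)$. The minimax formulation of Makkuva et al. replaces $f^*(Y)$ by $\langle Y,\nabla g(Y)\rangle-f(\nabla g(Y))$ and minimizes over $g$. Thus $\mathcal D(f)$ is the value of their objective when the inner problem is solved exactly.

To cover all architectures at once, we restrict only the cost of evaluation.

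**Definition 2.1.** A sequence of functions on $\mathbb R^d$, with values in $\mathbb R$ or $\mathbb R^d$, is *efficient* if for all $d$ and $m$ there is a Boolean circuit of size $\mathrm{poly}(d,m)$ that evaluates it within $2^{-m}$ at every rational point of bit length at most $m$.

The circuits are nonuniform, so trained weights can be hard-wired. For example, the networks of Makkuva et al. are efficient if they have $\mathrm{poly}(d)$ weights of magnitude at most $2^{\mathrm{poly}(d)}$.

We now state the hardness assumption. For a list $I=(I_1,\dots,I_m)$ of tuples in $[n]^r$, let $\mathcal P_I$ be the law of the labels
$$\lambda_a=\xi_a\prod_{t=1}^r s_{I_a(t)},\qquad a\in[m].$$
Here $s$ is uniform in $\{\pm1\}^n$, and the $\xi_a$ are independent signs of mean $\vartheta$. Let $\mathrm{adv}_S(I)$ be the largest advantage of a circuit of size $S$ in distinguishing $\mathcal P_I$ from uniform signs. The circuit may depend on $I$.

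**Assumption 2.2 (sparse noisy parity).** There are an odd $r\ge3$ and $\vartheta\in(0,1)$ such that, for every fixed integer $K$, a uniformly random list $I$ of $Kn$ tuples satisfies $\mathbb E_I\,\mathrm{adv}_{n^K}(I)\to0$.

Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). The version with a fixed list of tuples underlies the pseudorandom generators of Applebaum et al. (2008). We need only linearly many samples, whereas known polynomial-time attacks use about $n^{r/2}$.

Remark 3.3 compares our result with the closest earlier work. Appendix D discusses other related work.

## 3 A barrier for all efficient convex models

**Theorem 3.1.** *Suppose Assumption 2.2 holds, and fix $\varepsilon\in(0,1)$. There are $c>0$, an integer $d_0$, and for every large multiple $d$ of $d_0$ a distribution $P$ on $\mathbb R^d$, such that the optimal map $T$ from $Q$ to $P$ has the following properties.*

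1. ***(Regularity)*** *The map $T-\mathrm{Id}$ is $\varepsilon$-Lipschitz, and $W_2^2(P,Q)\ge cd$.*
2. ***(Unconstrained networks)*** *A network $\hat g$ of constant depth and size $O(d)$ satisfies $\|\nabla\hat g-T\|\le\varepsilon\|\mathrm{Id}-T\|$. Any smaller fixed relative error is attained by a network of constant depth and polynomial size.*

*Moreover, each efficient sequence below satisfies the stated bound for all sufficiently large such $d$.*

3. ***(Map estimation)*** *If $M$ is an efficient monotone map, or the gradient of an efficient convex function, then*
$$\|M-T\|\ge(1-\varepsilon)\|\mathrm{Id}-T\|.$$
*The same holds for every efficient $\varepsilon^{-1}$-Lipschitz map.*
4. ***(Generation)*** *If $g$ is efficient and convex, then $W_2(\nabla g_\#Q,P)\ge(1-\varepsilon)W_2(Q,P)$.*
5. ***(Distance estimation)*** *If $f$ is efficient and convex, then $\mathcal D(f)\le\varepsilon W_2^2(P,Q)$.*

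*Proof sketch.* The map $T$ is close to $\mathrm{Id}+\beta v$, for an explicit field $v$ and a small constant $\beta$. We construct random points $U,U'$, each indistinguishable from $Q$, with $U\approx U'+\alpha v(U')$. For small $\alpha$, the vector $v(U')$ is nearly unpredictable from $U$ by efficient circuits. Monotonicity between $U$ and $U'$ then forces $M-\mathrm{Id}$ to have almost no positive correlation with $v$, which gives item 3. For $\alpha=\beta$, the same pair gives a very cheap coupling between distributions that look like $Q$ and $(\mathrm{Id}+\beta v)_\#Q$. Weak duality then gives item 5. The full proof is in Appendix C. ∎

**Remark 3.2.** The theorem is asymptotic, and the constants $1/c$ and $d_0$ are large. It concerns specially constructed targets and makes no claim about particular datasets. It does not apply to methods that only encourage convexity on samples.

**Remark 3.3.** The closest precedent is in robust classification. Building on Bubeck et al. (2019), Degwekar et al. (2019) gave tasks that have an efficient classifier and a robust classifier, but no efficient robust classifier. We borrow their principle that an efficient model must behave alike on indistinguishable distributions. Their data lie on error-correcting codes, so robustness comes from separated supports and hardness comes from decoding. Here the source is a fixed Gaussian, with no code or gap in its support. Both the regular solution and the violating pairs have to be obtained differently, and this is the content of the next two theorems.

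### 3.1 The hard transport problem

With $r$ as in Assumption 2.2, put $j_0=(r-1)(2r-3)$ and $k=2j_0-1$. Fix an integer $\Delta$. A *hypergraph* $\mathcal E$ is an array of tuples $e_{lj}\in[k\text{-fold product of }[n]]$, that is, $e_{lj}\in[n]^k$, with rows $l\in[n]$ and columns $j\in[\Delta]$. We write inputs as
$$u=(w,z),\qquad w=(x,y)\in\mathbb R^n\times(\mathbb C^{\Delta})^n,\qquad z\in\mathbb R^n,$$
so that $d=2(\Delta+1)n$. With angles $\theta_i=2\pi\Phi(x_i)$, define
$$\chi_{lj}(x)=\Delta^{-1/2}\exp\Big(\mathrm i\sum_{t=1}^k\theta_{e_{lj}(t)}\Big),\qquad H_l(w)=\langle y_l,\chi_l(x)\rangle,\qquad G_l=\operatorname{clip}_1(H_l).$$
Each $\chi_l(x)\in\mathbb C^\Delta$ is a unit vector. Hence the $H_l$ are independent standard Gaussians under $Q$.

Fix $\eta>0$ with $1/(4\eta)$ an integer. Let $\psi$ vanish outside $[0,1]$. On $[0,1]$, let it be the $4\eta$-periodic piecewise linear function with values $0,\eta,0,-\eta,0$ at $0,\eta,2\eta,3\eta,4\eta$. Then $\psi$ is $1$-Lipschitz, and $\Psi(t)=\int_0^t\psi$ takes values in $[0,\eta^2]$. Set
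$$h(u)=\sum_{l=1}^n\Psi(z_l)G_l(w),\qquad v(u)=\big(0,(\psi(z_l)G_l(w))_{l\in[n]}\big),\qquad N=\eta\sqrt n.$$
Since $\mathbb E\psi(z_l)^2\ge\gamma(1)\eta^2/3$ and $\mathbb EG_l^2=1-2\gamma(1)$, we have
$$|v(u)|\le N\ \text{ for all }u,\qquad \|v\|\ge N/5.\tag{2}$$

Given a constant $L$, call $\mathcal E$ *good* if two conditions hold. First, at most $\sqrt n$ rows have a repetition among their $k\Delta$ indices. Second, every $y$ outside a set of Gaussian measure at most $e^{-n/2}$ satisfies
$$\sum_l|H_l(w)-H_l(w')|\le L\big(\Delta^{-1/(2k)}n+\sqrt n\,|w-w'|\big)\tag{3}$$
for all $x$ and all $w'$, where $w=(x,y)$.

**Theorem 3.4.** *There is $L=L(k)\ge k$ such that, for each fixed $\Delta$, a uniformly random hypergraph is good with probability $1-o(1)$. If $\mathcal E$ is good, $\Delta\ge\eta^{-4k}$ and $n$ is large, then there is a function $\tilde h$ with $1$-Lipschitz gradient such that*
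$$\|\nabla\tilde h-v\|\le3L\eta N,\qquad\|\nabla h-v\|\le3L\eta N.$$

This theorem is unconditional and is proved in Appendix A. For a small $\beta>0$, our target and our unconstrained network are
$$g_0=\tfrac12|\cdot|^2+\beta\tilde h,\qquad T=\nabla g_0,\qquad P=T_\#Q,\qquad\hat g=\tfrac12|\cdot|^2+\beta h.\tag{4}$$

### 3.2 Instability on pseudorandom inputs

The constant $L$ in (3) does not depend on $\Delta$. In contrast, increasing $\Delta$ makes $H$ arbitrarily unstable on inputs that only look Gaussian.

A *test of size $S$* is a Boolean circuit with at most $S$ gates and inputs. It reads binary digits of a point whose coordinates have been clipped to $[-2^S,2^S]$ and rounded to multiples of $2^{-S}$. Let $\mathrm{Adv}_S(X)$ be the largest advantage of such a test in distinguishing $X$ from a standard Gaussian of the same dimension. We write $\mathrm{Adv}_S(X\mid b)$ for this quantity under the conditional law of $X$ given $b$.

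**Theorem 3.5.** *Suppose Assumption 2.2 holds. For every $\rho>0$ and every sufficiently large fixed $\Delta$, there are good hypergraphs $\mathcal E_n$ and random triples $(W,W',b)$, with $b\sim\mathcal N(0,I_n)$, such that:*

1. *$H(W')=b$ and $\mathbb E|W-W'|^2\le\rho^2n$ for all large $n$;*
2. *for every fixed $K$, both $\mathrm{Adv}_{n^K}(W')$ and $\mathbb E_b\,\mathrm{Adv}_{n^K}(W\mid b)$ tend to zero.*

Thus $W$ is close to $W'$, yet it looks independent of $H(W')$. The proof is in Appendix B.

## 4 Consequences for minimax training and generative models

Makkuva et al. keep $f$ convex but relax the convexity of $g$. If the inner problem is solved exactly, this relaxation does not avoid the barrier.

**Corollary 4.1.** *In the setting of Theorem 3.1, every efficient convex $f$ has maximization gap $W_2^2(P,Q)-\mathcal D(f)\ge(1-\varepsilon)W_2^2(P,Q)$ for large $d$. If $f^*$ is finite, then the exact best response satisfies*
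$$\|\nabla f^*-T\|\ge(1-\varepsilon-o(1))\|\mathrm{Id}-T\|.$$

The target can also be taken to have an efficient sampler and an explicit density. The map $C=\mathrm{Id}+\beta v$ fixes $w$ and applies an increasing function to each $z_l$. It is therefore a single coupling layer of a normalizing flow (Dinh et al., 2015).

**Corollary 4.2.** *Under Assumption 2.2, the parameters can be chosen so that items 3–5 of Theorem 3.1 also hold for $\hat P=C_\#Q$ and its optimal map $\hat T$. Moreover, $\|C-\hat T\|\le\varepsilon\|\mathrm{Id}-\hat T\|$.*

So one coupling layer generates $\hat P$ exactly and at nearly optimal cost, while the gradient of an efficient convex function makes almost no progress toward it. Both corollaries are proved at the end of Appendix C.

## 5 Conclusion

Under the sparse noisy parity assumption, convexity can have a superpolynomial cost in optimal transport, whatever the architecture. This happens for a Gaussian source, a nearly isometric optimal map and constant relative error. General guarantees of polynomial size for convex solvers must therefore use more than the regularity of the map. It remains open whether the assumption can be weakened to the existence of one-way functions, and which relaxations of global convexity still guarantee near-optimal transport.

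## A Proof of Theorem 3.4

**Random hypergraphs are good.** The expected number of rows with a repeated index is at most $(k\Delta)^2$. So the first condition holds with probability $1-o(1)$.

For the second, put $R=\Delta^{1/(2k)}$ and $\mathcal K=\{a\in\mathbb C^n:\max_i|a_i|\le R,\ |a|\le\sqrt n\}$. On $[-1,1]^n\times\mathcal K^k$, consider the real multilinear form
$$B(\zeta,a^1,\dots,a^k)=\Delta^{-1/2}\sum_{l,j}\zeta_l\Big\langle y_{lj},\prod_{t=1}^ka^t_{e_{lj}(t)}\Big\rangle.$$
Fix its arguments and let $\mathcal E$ and $y$ be random. The $n\Delta$ summands are independent. Given $e_{lj}$, a summand is a centered Gaussian with variance $\varsigma^2\le R^{2k}/\Delta=1$. Also $\mathbb E\varsigma^2\le1/\Delta$, because the $k$ indices are independent and uniform. Since $e^{\varsigma^2/2}\le1+\varsigma^2$, we get $\mathbb Ee^B\le e^n$.

Each of the $k+1$ symmetric convex bodies has a $1/(2k+2)$-net, in its own norm, with at most $(4k+5)^{2n}$ points. By multilinearity, the supremum of $B$ is at most twice its maximum on the product of these nets. A union bound gives $\sup B\le C_kn$ with probability at least $1-e^{-n}$, where $C_k$ depends only on $k$.

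Assume this bound. Let $\omega=(e^{\mathrm i\theta_i})_i$, and define $\omega'$ likewise from $x'$. Then $\omega,\omega'\in\mathcal K$ and
$$\omega-\omega'\in\Big(\frac2R+\sqrt{2\pi}\,\frac{|x-x'|}{\sqrt n}\Big)\mathcal K.$$
Replace $\omega$ by $\omega'$ in one argument of $B$ at a time, and maximize over $\zeta$. This gives
$$\sum_l|H_l(x,y)-H_l(x',y)|\le kC_k\big(2n/R+\sqrt{2\pi n}\,|x-x'|\big).$$
Also $\sum_l|H_l(x',y)-H_l(x',y')|\le\sqrt n\,|y-y'|$ for every $y'$. Hence (3) holds with some $L=L(k)\ge k$. By Markov's inequality, the second condition holds for all but an $e^{-n/2}$ fraction of hypergraphs.

**Construction of $\tilde h$.** Let $\mathcal S$ be the set of $u$ whose $y$-component satisfies (3), and put $\ell_u(u')=h(u)+\langle v(u),u'-u\rangle$. We have
$$h(u')-\ell_u(u')=\sum_l\big[\Psi(z_l')-\Psi(z_l)-\psi(z_l)(z_l'-z_l)\big]G_l(w)+\sum_l\Psi(z_l')\big[G_l(w')-G_l(w)\big].$$
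The first sum has absolute value at most $\frac12|z-z'|^2$. For $u\in\mathcal S$, the second has absolute value at most $L\eta^2(\eta^2n+\sqrt n|w-w'|)$, since $\Delta\ge\eta^{-4k}$. With $\sigma=L^2\eta^4n$, it follows that
$$|h(u')-\ell_u(u')|\le\tfrac12|u-u'|^2+\sigma\qquad(u\in\mathcal S,\ u'\in\mathbb R^d).$$
Therefore $h_-\le h\le h_+$, where
$$h_-(p)=\sup_{u\in\mathcal S}\big[\ell_u(p)-\tfrac12|p-u|^2\big]-\sigma,\qquad h_+(p)=\inf_{u\in\mathcal S}\big[\ell_u(p)+\tfrac12|p-u|^2\big]+\sigma.$$

We use the convex envelope construction of Azagra et al. (2018). The function $F=h_++\frac12|\cdot|^2$ is an infimum of quadratics with Hessian $2I$, so
$$F(p+t)+F(p-t)-2F(p)\le2|t|^2.$$
It dominates the convex function $h_-+\frac12|\cdot|^2$. Its convex envelope $\check F$ satisfies the same second-difference bound, as one sees by translating all points of a convex combination by $\pm t$.

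Put $\tilde h=\check F-\frac12|\cdot|^2$. Then $h_-\le\tilde h\le h_+$. Both functions $\frac12|\cdot|^2\pm\tilde h$ are convex, so $\nabla\tilde h$ exists and is $1$-Lipschitz.

For $u\in\mathcal S$ and any $t$,
$$h(u)-\sigma+\langle\nabla\tilde h(u),t\rangle-\tfrac12|t|^2\le\tilde h(u+t)\le h(u)+\sigma+\langle v(u),t\rangle+\tfrac12|t|^2.$$
Taking $t=(\nabla\tilde h(u)-v(u))/2$ gives $|\nabla\tilde h-v|^2\le8\sigma$ on $\mathcal S$.

The set $\mathcal S$ contains a point of norm at most $2\sqrt d$. Hence $|\nabla\tilde h(u)|$ is everywhere at most $|u|$ plus a constant times $\sqrt d$. Since $Q(\mathcal S^c)\le e^{-n/2}$, we obtain $\|\nabla\tilde h-v\|^2\le8\sigma+o(1)\le(3L\eta N)^2$.

**The gradient of $h$.** Almost everywhere, $\nabla h-v=(\nabla_xh,\nabla_yh,0)$ and $|\nabla_yh|^2\le\eta^4n$. Moreover,
$$\nabla_xh=\sum_l\Psi(z_l)\mathbf 1\{|H_l|<1\}\nabla_xH_l.$$
Condition on $(x,z)$. Each $\partial_i\chi_l$ is orthogonal to the unit vector $\chi_l$, so $\nabla_xH_l$ is independent of $H_l$. The summands are therefore centered, and they are independent. Since $\sum_i|\partial_i\chi_l|^2\le2\pi k^2$, we get
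$$\|\nabla h-v\|^2\le(1+2\pi k^2)\eta^4n\le(3L\eta N)^2.\qquad∎$$

## B Proof of Theorem 3.5

We choose a small $\delta\in(0,1)$ and a large $A$, and then take $\Delta$ large. In this appendix, $O_*(\cdot)$ hides constants that depend on $k,\vartheta,\delta,A$, but not on $\Delta$ or $n$.

### B.1 Two ingredients

The first ingredient splits a feature at one endpoint into two pieces. Each piece involves only long parities when viewed from the corresponding endpoint.

**Lemma B.1.** *There are complex multilinear polynomials $\pi_0,\pi_1$ on $\{\pm1\}^k$, containing only monomials of degree at least $j_0$, such that*
$$e^{\mathrm i\delta\sum_ts_t}=\pi_0(s)+e^{\mathrm i\delta\sum_ts_t}\pi_1(s).$$

*Proof.* For $s_t=\pm1$, a direct computation gives
$$e^{\mathrm i\delta s_t}=\frac{\mathrm is_t}{\sin\delta}-\mathrm is_t\cot\delta\cdot e^{\mathrm i\delta s_t}.$$
Multiply these $k$ identities. Index each resulting term by the set $J$ of positions at which the first summand is chosen.

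Let $\pi_0$ be the sum of the terms with $|J|\ge j_0$. Each is $\prod_{t\in J}s_t$ times a function of the other variables. Every remaining term has $|J^c|\ge j_0$, because $k=2j_0-1$. After division by $e^{\mathrm i\delta\sum_ts_t}$, it is $\prod_{t\notin J}s_t$ times a function of the variables in $J$. Let $\pi_1$ be the sum of these quotients. ∎

The second ingredient approximates a Gaussian shift by a law that is affine in the shift. For $t\in\mathbb C$ with $|t|\le\Delta^{-1/4}$, let $\nu_t$ be the probability measure whose density with respect to $\mathcal N(0,I_2)$ is
$$1+\langle t,\xi\rangle\mathbf 1\{|\xi|\le\Delta^{1/4}\}.$$

**Lemma B.2.** *If $|t|=O_*(\Delta^{-1/2})$, then $W_2^2(\nu_t,\mathcal N(t,I_2))=O_*(\Delta^{-2})$.*

*Proof.* The relative density of $\mathcal N(t,I_2)$ is $q_t=\exp(\langle t,\xi\rangle-|t|^2/2)$. By Taylor expansion and Gaussian tails, the two densities differ by $O_*(\Delta^{-1})$ in $L^4(\mathcal N(0,I_2))$. Also $1/q_t$ is bounded in $L^2$. By Cauchy–Schwarz, the $\chi^2$-divergence of $\nu_t$ from $\mathcal N(t,I_2)$ is $O_*(\Delta^{-2})$. Talagrand's inequality (1996) states that $W_2^2(\nu,\mathcal N(t,I))\le\mathrm{KL}(\nu\,|\,\mathcal N(t,I))$ in our normalization. Finally, $\mathrm{KL}\le\chi^2$. ∎

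### B.2 The pair of inputs

Fix any hypergraph. Draw independently $x,a,b\sim\mathcal N(0,I_n)$ and a uniform $s\in\{\pm1\}^n$. Define $x'$ through its angles,
$$\theta_i'=\theta_i+\delta s_i\pmod{2\pi}.$$
Then $x'$, like $x$, is standard Gaussian and independent of $(s,a,b)$.

Write $\chi=\chi(x)$, $\chi'=\chi(x')$, $s_e=(s_{e(t)})_{t\in[k]}$ and $\kappa_l=\operatorname{clip}_A(b_l-a_l)$. Put
$$t_{lj}=\kappa_l\chi_{lj}\pi_0(s_{e_{lj}}),\qquad t'_{lj}=-\kappa_l\chi'_{lj}\pi_1(s_{e_{lj}}).$$
These numbers are $O_*(\Delta^{-1/2})$, and Lemma B.1 gives
$$t_l-t_l'=\kappa_l\chi_l'.\tag{5}$$

Given everything so far, do the following independently for each $(l,j)$. Draw $Z_{lj}\sim\mathcal N(0,I_2)$. Draw $\xi_{lj}\sim\nu_{t_{lj}}$ optimally coupled with $Z_{lj}+t_{lj}$, and $\xi'_{lj}\sim\nu_{t'_{lj}}$ optimally coupled with $Z_{lj}+t'_{lj}$.

Let $\Pi_l$ and $\Pi_l'$ be the orthogonal projections onto the real lines spanned by $\chi_l$ and $\chi_l'$. Define $W=(x,y)$ and $W'=(x',y')$ by
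$$y_l=(I-\Pi_l)\xi_l+a_l\chi_l,\qquad y_l'=(I-\Pi_l')\xi_l'+b_l\chi_l'.\tag{6}$$
By construction, $H(W')=b$.

**The inputs are close.** We drop the row index. By (5),
$$\begin{aligned}y-y'={}&(I-\Pi)(\xi-Z-t)-(I-\Pi')(\xi'-Z-t')\\&+(\Pi'-\Pi)Z+a(\chi-\chi')+(\kappa-b+a)\chi'-\Pi t+\Pi't'.\end{aligned}$$
We bound the second moment of each term.

- The first two are $O_*(1/\Delta)$, by Lemma B.2.
- The next two are at most $2k^2\delta^2$ each, because $|\chi-\chi'|\le k\delta$.
- The fifth tends to zero as $A\to\infty$.
- We have $|\Pi t|=|\kappa|\,\big|\Delta^{-1}\sum_j\operatorname{Re}\pi_0(s_{e_{lj}})\big|$. In a row with no repeated index the summands are independent and centered, so the second moment is $O_*(1/\Delta)$. In any row it is $O_*(1)$. The same holds for $\Pi't'$.

Also $\mathbb E|x_i-x_i'|^2\to0$ as $\delta\to0$, by continuity of translations in $L^2$ of the circle. Choose $\delta$, then $A$, then $\Delta$. For every good hypergraph and large $n$, we obtain $\mathbb E|W-W'|^2\le\rho^2n$.

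### B.3 Each input looks Gaussian

Now let $\mathcal E$ be uniformly random. We simulate $(\mathcal E,b,W)$ from $(3k\Delta+1)n$ parity samples.

**Longer parities.** Set aside $k\Delta n$ samples. Among the others, form disjoint pairs whose tuples have the same first index, looking only at first indices. At most $n$ samples remain unpaired, so there are at least $k\Delta n$ pairs. The product of the two labels in a pair is a noisy parity of $2r-2$ independent uniform indices.

Since $r$ is odd, $r$ and $2r-2$ are coprime. Thus every integer $j\ge j_0$ is a nonnegative integer combination of them. By multiplying unused labels, we can produce $n\Delta$ samples of any prescribed arities $j\in[j_0,k]$. Their tuples are independent and uniform. Their noises are independent, with known means $\vartheta_j\ge\vartheta^k$. Each uses at most $k$ original labels. If the original labels are uniform, so are the new ones.

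**Simulation.** Let $\mathcal J=\{J\subseteq[k]:|J|\ge j_0\}$, and let $\hat\pi_0(J)$ be the coefficient of $\prod_{t\in J}s_t$ in $\pi_0$. Draw $x,a,b$. For each $(l,j)$, choose a uniform $J\in\mathcal J$ and take a fresh sample of arity $|J|$, with label $\lambda$. Place its tuple in the positions $J$ of $e_{lj}$, and fill the other positions uniformly. Draw
$$\xi_{lj}\sim\nu_\tau,\qquad\tau=\kappa_l\chi_{lj}\,|\mathcal J|\,\hat\pi_0(J)\,\lambda/\vartheta_{|J|}.$$
This is allowed for large $\Delta$, since $|\tau|=O_*(\Delta^{-1/2})$. Finally, define $y$ by (6).

The resulting $\mathcal E$ is uniform and independent of the sets $J$. Suppose first that the labels are planted. Given $(\mathcal E,s,x,a,b)$, the variables $\tau$ are independent, with means $t_{lj}$. Since $\nu_\tau$ is affine in $\tau$, the $\xi_{lj}$ are independent with laws $\nu_{t_{lj}}$. So $(\mathcal E,b,W)$ has exactly the law of Section B.2.

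Suppose instead that the labels are uniform. Then each $\tau$ is centered, so $\xi$ is standard Gaussian and independent of $(\mathcal E,x,a,b)$. By (6), $W$ is standard Gaussian and independent of $(\mathcal E,b)$.

**Advantage.** For each $(\mathcal E,b)$, choose a best test of size $n^K$. Fix the original tuples and all the randomness of the simulation, including two candidate values of each $\xi_{lj}$, one for each sign of $\lambda$. This fixes $\mathcal E$, $b$ and the test. Each coordinate of $W$ now depends on at most $k\Delta$ original labels. Each digit read by the test can therefore be computed from the labels with a constant number of gates.

We thus obtain a distinguisher for the labels of size at most $n^{K+1}$, for large $n$. Averaging over the fixed data and applying Assumption 2.2 gives
$$\mathbb E_{\mathcal E,b}\,\mathrm{Adv}_{n^K}(W\mid\mathcal E,b)\to0.$$

For $W'$, repeat the simulation with $(x',\chi',-\pi_1)$ in place of $(x,\chi,\pi_0)$, and use the second formula in (6). This is valid because $x'$ is independent of $s$. With uniform labels, $W'$ is standard Gaussian and independent of $\mathcal E$. Hence $\mathbb E_{\mathcal E}\,\mathrm{Adv}_{n^K}(W'\mid\mathcal E)\to0$.

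Both limits persist for some sequence $K=K_n\to\infty$. By Markov's inequality and Theorem 3.4, there are good hypergraphs $\mathcal E_n$ along which both advantages tend to zero. ∎

## C Proof of Theorem 3.1

Let $\beta$ be a sufficiently small absolute constant times $\varepsilon$. Put $\Lambda=\lceil1/\varepsilon\rceil$ and $\alpha_0=\beta^2/\Lambda$. Choose $\eta\le\beta/L$ with $1/(4\eta)$ an integer. Apply Theorem 3.5 with $\rho=\alpha_0^2\eta$ and some $\Delta\ge\eta^{-4k}$. Define $T,P,\hat g$ by (4), and let $d_0=2(\Delta+1)$.

In this appendix, $O(\cdot)$ hides only absolute constants, and $n\to\infty$ with all other parameters fixed. In particular, an $o(d)$ term is also $o(N^2)$. By (2) and Theorem 3.4,
$$\|T-C\|=O(\beta^2N),\qquad D:=\|T-\mathrm{Id}\|=(1+O(\beta))\,\beta\|v\|,\tag{7}$$
where $C=\mathrm{Id}+\beta v$.

### C.1 Regularity and unconstrained networks

The function $g_0$ is convex, so $T$ is optimal. The map $T-\mathrm{Id}$ is $\beta$-Lipschitz, and $W_2^2(P,Q)=D^2/2\ge\beta^2N^2/100$. This proves item 1.

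Theorem 3.4 gives $\|\nabla\hat g-T\|=O(\beta)D$. The formula for $\hat g$ is a network of constant depth and linear size. Its activations are $\Phi$, sine, cosine, $\operatorname{clip}_1$, $\Psi$ and the square, which also computes products.

For smaller errors, let $g_K$ be the Hermite truncation of $g_0$ at degree $K\ge2$. Then $T-\nabla g_K$ consists of the Hermite components of $T-\mathrm{Id}$ of degree at least $K$. Hence
$$\|T-\nabla g_K\|^2\le K^{-1}\,\mathbb E\|\nabla T-I\|_{\rm HS}^2\le\beta^2d/K.$$
Since $D^2\ge2cd$, a constant $K$ attains any fixed relative error. A polynomial of constant degree is computed by a network of constant depth and polynomial size with square activations. This proves item 2.

### C.2 Extending the pair to all coordinates

Let $\alpha\in\{\alpha_0,\beta\}$. Take $(W,W',b)$ from Theorem 3.5 and an independent $z\sim\mathcal N(0,I_n)$. Put $\bar b_l=\operatorname{clip}_1(b_l)$ and
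$$\Phi_l(t)=\Phi(t)-\alpha\bar b_l\psi(t)\gamma(t).$$
This is a distribution function with positive density $\gamma(t)[1-\alpha\bar b_l(\psi'(t)-t\psi(t))]$. Define $\tilde z_l=\Phi_l^{-1}(\Phi(z_l))$.

The triples $(b_l,z_l,\tilde z_l)$ are independent. Since $\mathbb E\bar b_l=0$, the density formula and Bayes' rule give
$$\tilde z\sim\mathcal N(0,I_n),\qquad|\mathbb E[\bar b_l\mid\tilde z]|\le2\alpha.\tag{8}$$

If $z_l\notin[0,1]$, then $\tilde z_l=z_l$. Otherwise both lie in $[0,1]$, and the mean value theorem gives
$$\tilde z_l-z_l=\alpha\bar b_l\psi(\tilde z_l)\gamma(\tilde z_l)/\gamma(\zeta)$$
for some $\zeta$ between them. This first shows that $|\tilde z_l-z_l|=O(\alpha\eta)$. Substituting back gives $\tilde z_l-z_l=\alpha\bar b_l\psi(z_l)+O(\alpha^2\eta)$.

Put $U=(W,\tilde z)$ and $U'=(W',z)$. Since $H(W')=b$, the vector
$$V:=v(U')=\big(0,(\bar b_l\psi(z_l))_l\big)$$
depends only on $(b,z)$. Our choice of $\rho$ gives
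$$U-U'=\alpha V+\Xi,\qquad\mathbb E|\Xi|^2=O(\alpha^4N^2).\tag{9}$$
Replacing $\psi(z_l)$ by $\psi(\tilde z_l)$ and using (8) gives
$$|\mathbb E[V\mid\tilde z]|=O(\alpha N).\tag{10}$$

By Theorem 3.5, polynomial-size tests distinguish $U$ or $U'$ from $Q$ with advantage $o(1)$. To see this, hard-wire $z$ in the case of $U'$, and condition on $(b,z)$ in the case of $U$. More generally, $W$ can be replaced by an independent Gaussian $W^\circ$ in any such test that depends on $(b,z)$.

We use these facts for expectations as follows. Suppose a polynomial-size circuit outputs a number $X$, and $\phi$ is monotone with $|\phi|\le B$. Then these replacements change $\mathbb E\phi(X)$ by $o(B)$, as one sees by integrating over threshold tests.

### C.3 Evaluating a monotone map

The next lemma deals with rounding and discontinuities.

**Lemma C.1.** *Let $M$ be an efficient monotone map, or a selection of subgradients of an efficient convex function $g$. There are polynomial-size circuits that read digits of $u$ and either abstain or return a vector within distance $1$ of $M(u)$. They abstain outside $[-d-1,d+1]^d$, and they abstain with probability $o(1)$ under $Q$.*

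*Proof.* First, $|M|\le B$ on $[-2d,2d]^d$ for some integer $1\le B\le2^{\mathrm{poly}(d)}$. In the monotone case, let $p$ be the vertex of $[-3d,3d]^d$ with the signs of $M(u)$. Then
$$d\,|M(u)|\le\langle M(u),p-u\rangle\le\langle M(p),p-u\rangle,$$
and efficiency bounds $M(p)$. In the convex case, $g$ is bounded above on the larger cube by its values at the vertices. It is bounded below by $g(u)\ge2g(0)-g(-u)$. This bounds its subgradients on the smaller cube.

Let $\tau=1/(Bd^4)$, and round $u$ to $\bar u$ with $|u-\bar u|\le\tau/(Bd^2)$. Abstain if $\bar u\notin[-d,d]^d$. Otherwise, with $\mathbf e_i$ the coordinate vectors, put
$$m_i^\pm=M_i(\bar u\pm\tau\mathbf e_i)\qquad\text{or}\qquad m_i^\pm=\pm\frac{g(\bar u\pm\tau\mathbf e_i)-g(\bar u)}{\tau}$$
in the two cases. By monotonicity or convexity, each inequality in the chain
$$M_i(u-2\tau\mathbf e_i)\le m_i^-\le M_i(u)\le m_i^+\le M_i(u+2\tau\mathbf e_i)$$
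holds up to an error of $2B|u-\bar u|/\tau\le2/d^2$.

Compute the $m_i^\pm$ within $1/d^2$. Return $m^+$ if all computed gaps $m_i^+-m_i^-$ are at most $1/d$, and abstain otherwise. For large $d$, a returned vector is within distance $1$ of $M(u)$.

The function $M_i$ is nondecreasing in $u_i$. So the difference between the two ends of the chain has integral at most $8B\tau=8/d^4$ over $u_i\in[-d,d]$. Markov's inequality and a union bound show that the circuit abstains with probability $O(d^{-2})$. ∎

### C.4 Map estimation

In every case of item 3, Lemma C.1 applies to $M+\Lambda\,\mathrm{Id}$. Put $R=M-\mathrm{Id}$. Then for all $u,u'$,
$$\langle R(u')-R(u),u-u'\rangle\le(1+\Lambda)|u-u'|^2.\tag{11}$$
We may assume that $\|M-T\|\le D$, so that $\|R\|=O(\beta N)$.

Lemma C.1 gives a circuit that either abstains or returns $R(u)$ within distance $2$. Call $u$ *accepted* if the circuit returns a vector of norm at most $N$. Let $\hat R(u)$ be that vector if $u$ is accepted, and $0$ otherwise. Under $Q$, Markov's inequality gives
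$$\mathbb P(\text{not accepted})=O(\beta^2),\qquad\mathbb E|\hat R|^2=O(\beta^2N^2).\tag{12}$$
By Cauchy–Schwarz and (2), it follows that $|\mathbb E_Q\langle R-\hat R,v\rangle|=O(\beta^2N^2)$.

Take $\alpha=\alpha_0$ in Section C.2. By indistinguishability, (12) also holds for $U$ and for $U'$. If both points are accepted, then (9) and (11) give
$$\alpha\langle\hat R(U')-\hat R(U),V\rangle\le(1+\Lambda)|U-U'|^2+4|U-U'|+\big(|\hat R(U)|+|\hat R(U')|\big)|\Xi|.$$
The expectation of the right side is $O(\Lambda\alpha^2N^2)$.

On the complementary event, the left side is at most $\alpha N(|\hat R(U)|+|\hat R(U')|)$. By (12) and Cauchy–Schwarz, this event contributes $O(\alpha\beta^2N^2)$. Dividing by $\alpha=\beta^2/\Lambda$, we get
$$\mathbb E\langle\hat R(U'),V\rangle\le\mathbb E\langle\hat R(U),V\rangle+O(\beta^2N^2).\tag{13}$$

On accepted points, a polynomial-size circuit computes $v$ within distance $1$. So the left side of (13) equals $\mathbb E_Q\langle\hat R,v\rangle+o(N^2)$. On the right side, condition on $(b,z)$ and replace $W$ by $W^\circ$. By (10) and (12),
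$$\mathbb E\langle\hat R(U),V\rangle=\mathbb E\big\langle\hat R(W^\circ,\tilde z),\mathbb E[V\mid\tilde z]\big\rangle+o(N^2)=O(\alpha\beta N^2).$$
Consequently $\mathbb E_Q\langle R,v\rangle\le O(\beta^2N^2)$. By (7),
$$\|M-T\|\,\|v\|\ge\mathbb E_Q\langle T-M,v\rangle\ge\beta\|v\|^2-O(\beta^2N^2).$$
Thus $\|M-T\|\ge(1-O(\beta))D$, which proves item 3.

### C.5 Generation

We recall a stability argument of Manole et al. (2024). Let $\Gamma(u,p)=g_0(u)+g_0^*(p)-\langle u,p\rangle$. Since $g_0$ is $(1-\beta)$-strongly convex and $(1+\beta)$-smooth,
$$\frac{|p-T(u)|^2}{2(1+\beta)}\le\Gamma(u,p)\le\frac{|p-T(u)|^2}{2(1-\beta)}.$$
Let $g$ be convex. We may assume $\|\nabla g\|<\infty$. Among couplings of $Q$ and $\nabla g_\#Q$, the coupling $(u,\nabla g(u))$ minimizes $\mathbb E\Gamma$, by Brenier's theorem. Compare it with a coupling in which $p$ is optimally coupled with $T(u)$. This gives
$$\|\nabla g-T\|^2\le\frac{1+\beta}{1-\beta}\,2W_2^2(\nabla g_\#Q,P).\tag{14}$$
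Together with Section C.4 and $D^2=2W_2^2(Q,P)$, this proves item 4.

### C.6 Distance estimation

Put $F=\frac12|\cdot|^2-f$ and $F^c=\frac12|\cdot|^2-f^*$, so that
$$F(p)+F^c(u)\le\tfrac12|p-u|^2.$$
Both functions have integrable positive parts. We may assume $\mathcal D(f)>0$. After adding a constant to $f$, both expectations in (1) are positive. This constant only shifts the thresholds in the tests below.

Averaging the last display over one variable gives $F(p)\le|p|^2+d$ and $F^c(u)\le|u|^2+4d$, since $\|T\|^2\le4d$. Let $\phi=\operatorname{clip}_{10d}$. Gaussian concentration of $|u|$ and $|T(u)|$ gives
$$\mathcal D(f)\le\mathbb E_Q\,\phi(F(T(u)))+\mathbb E_Q\,\phi(F^c(u))+o(d).$$

Define
$$F_1(q)=\max_{|p|\le d}\big[F(p)-|p-q|^2\big],\qquad F_2(u)=\min_{|p|\le d}\big[\tfrac12|p-u|^2-F(p)\big].$$
Then $F^c\le F_2$. Also $F(T(u))\le F_1(C(u))+|T(u)-C(u)|^2$ whenever $|T(u)|\le d$. Therefore
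$$\mathcal D(f)\le\mathbb E_Q\,\phi(F_1(C(u)))+\mathbb E_Q\,\phi(F_2(u))+\|T-C\|^2+o(d).\tag{15}$$
Moreover,
$$F_1(q)+F_2(u)\le\max_p\big[\tfrac12|p-u|^2-|p-q|^2\big]=|q-u|^2.\tag{16}$$
Inequality (16) remains true when $\phi$ is applied to both terms on the left. Indeed, if either term is below $-10d$, the clipped sum is at most zero. Otherwise clipping can only decrease the sum.

Both $F_1$ and $F_2$ are values of convex programs. Given an approximate evaluation oracle, the ellipsoid method minimizes a convex function over a ball in time polynomial in the dimension, the input length and the number of accurate digits (Grötschel et al., 1988, Theorem 4.3.13). The bound in the proof of Lemma C.1 shows that $f$ is $2^{\mathrm{poly}(d)}$-Lipschitz near this ball, so weak minimization gives the optimal value to the required accuracy.

Hence polynomial-size circuits compute $F_1\circ C$ and $F_2$ within $1$ on $[-d,d]^d$. This cube has probability $1-o(1)$ under $Q$, and also for $U$ and $U'$.

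Take $\alpha=\beta$ in Section C.2. In (15), replace $u$ by $U'$ in the first expectation and by $U$ in the second. This costs $o(d)$. By (16), (9) and (7),
$$\mathcal D(f)\le\mathbb E|C(U')-U|^2+\|T-C\|^2+o(d)=O(\beta^4N^2)=O(\beta^2)\,W_2^2(P,Q).$$
This proves item 5 and completes the proof of Theorem 3.1. ∎

### C.7 Proofs of the corollaries

*Proof of Corollary 4.1.* The first claim is item 5. For the second, let
$$g(u)=\max_{|p|\le d}\big[\langle p,u\rangle-f(p)\big].$$
This function is convex, and it is efficient by the ellipsoid method. Almost everywhere, $\nabla g=\nabla f^*$ wherever $|\nabla f^*|\le d$. Elsewhere, $|\nabla g-T|\le d+|T|$ and $|\nabla f^*-T|\ge d-|T|$. Since $|T|\le3\sqrt d$ outside a set of exponentially small measure,
$$\|\nabla g-T\|\le(1+o(1))\|\nabla f^*-T\|+o(1).$$
Now apply item 3 to $\nabla g$. ∎

*Proof of Corollary 4.2.* By (7), $W_2(\hat P,P)=O(\beta)D$. Inequality (14) holds for every convex $g$, so $\|\hat T-T\|=O(\beta)D$. The bound on $\|C-\hat T\|$, and items 3 and 4, follow from the triangle inequality. Section C.6 applies with $C$ in place of $T$, using $|C(u)|\le|u|+\beta N$ for the tail bounds. This gives item 5. ∎

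## D Further discussion of related work

Existing limitations of convex networks concern particular architectures. Gagneux et al. (2025) exhibit convex ReLU networks that are not ICNNs of the same shape, and Bakaev et al. (2025) prove depth separations. Hertrich and Loho (2024) use extension complexity to prove exponential size bounds for maxout ICNNs, for exact computation and for uniform multiplicative approximation. These results are unconditional, but they leave open the possibility that another convex architecture closes the gap. Theorem 3.1 is conditional. In exchange, it covers all efficient architectures and holds on average under the Gaussian, at constant relative error.

Deciding convexity is NP-hard already for quartic polynomials (Ahmadi et al., 2013). That is an obstacle to recognizing a good convex model. In Theorem 3.1 there is no good efficient convex model to recognize.

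Goldwasser et al. (2022) plant undetectable backdoors by tampering with the training of a model, including its random features. In Theorem 3.5 the network is fixed and is provably stable on typical inputs. The planted structure is in the pair of inputs, and Lemma B.1 hides it from both endpoints.

Several of our tools are standard. Combining parity samples to change their arity is studied systematically by Bresler and Harbuzova (2026). Turning biased bits into shifted Gaussians is in the spirit of the rejection kernels of Brennan et al. (2018). The small scale $\eta$ makes a triangular map nearly optimal, much as anisotropic costs do in Carlier et al. (2010).
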